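# Gradient Sliding with an Unknown Inner Product: The Optimal Rate for Gauge Regularized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient sliding improves the error of the generalized conditional gradient method from $O(1/K)$ to $O(1/K^2)$ after $K$ gradient evaluations. Unlike that method, it must be given the inner product in which the loss is smooth. This paper determines how much of the improvement survives without this information. Suppose that the regularizing gauge is a norm within a known factor $d>1$ of an unknown Euclidean norm in which the loss is smooth. With exact oracles for the polar operator and for subgradients of the gauge, the optimal error for fixed $d$ in high dimension is of order

$$K^{-1-\frac{2}{\pi}\arcsin\frac1d}.$$

It is attained by a sliding algorithm that applies the polar operator between two fractional summations. The matching lower bound holds for randomized algorithms, even with exponentially many polar and gauge calls in a dimension polynomial in $K$. Without the gauge oracle, the optimal error of deterministic algorithms returns to order $1/K$ for every $d>1$, provided that the dimension exceeds a constant multiple of the number of calls.

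## 1 Introduction

We consider the composite problem

$$\min_{x\in\mathcal X}F(x)=l(x)+r(x),\qquad r(x)=h(\kappa(x)),\tag{1}$$

where $\mathcal X=\mathbb R^n$, the loss $l$ is convex and differentiable, and the gauge $\kappa$ is a norm. The function $h:[0,\infty)\to\mathbb R\cup\{\infty\}$ is closed, convex and nondecreasing, with $h(0)$ finite.

The generalized conditional gradient method (GCG) accesses $\kappa$ through its polar operator, which maximizes a linear function over the unit ball. Its error after $K$ gradients is $O(1/K)$ [Yu *et al.*, 2014]. Cheung and Lou [2015], extending [Lan and Zhou, 2016], obtain $O(1/K^2)$ by making many polar calls per gradient. Their refined algorithm never evaluates $\kappa$ itself.

This acceleration uses an extra input. GCG is affine invariant, so its guarantee holds in whichever inner product best suits the problem. Sliding is built on one specified inner product, and a poor choice can make its constants arbitrarily large. We ask whether sliding can be improved to benefit from a good inner product that it is not given. Specifically, assume that some *unknown* Euclidean norm $|\cdot|$ satisfies, for all $x,y$,

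$$|x|\le\kappa(x)\le d\,|x|,\qquad l(y)\le l(x)+\langle\nabla l(x),y-x\rangle+\frac L2|y-x|^2.\tag{2}$$

Assume also that $F$ has a minimizer $x^*$ with $\kappa(x^*)\le R$, and put

$$\gamma=\frac2\pi\arcsin\frac1d\in(0,1].\tag{3}$$

For fixed $d>1$ and sufficiently high dimension, the optimal errors are as follows.

| Access besides $K$ gradients | Order of error | Source |
|---|---|---|
| Polar oracle and the inner product | $LR^2/K^2$ | known |
| Polar oracle and subgradients of $\kappa$ | $LR^2/K^{1+\gamma}$ | Theorems 1 and 2 |
| Polar oracle only (deterministic algorithms) | $LR^2/K$ | GCG and Theorem 3 |

The exponent $1+\gamma$ is about $1.91$ at $d=1.01$. It equals $3/2$ at $d=\sqrt2$ and $4/3$ at $d=2$. Every exponent between those of GCG and of accelerated methods is therefore optimal for some distortion.

Earlier results do not cover this setting. The affine invariant method of d'Aspremont *et al.* [2018] attains $O(1/K^2)$ for such norms, but it needs a strongly convex prox function. Theorem 2 shows that the oracles cannot supply one cheaply. Acceleration from the polar operator is known when $\kappa^2$ is strongly convex [Abernethy *et al.*, 2018], whereas (2) permits flat faces and corners. The lower bounds of [Jaggi, 2013; Lan, 2013] and their recent extensions [Grimmer and Liu, 2026; Pokutta, 2026] count linear optimizations in a known Euclidean space. They do not limit the number of gradients when linear optimizations are plentiful. To our knowledge, the best previous dimension-free bounds in our setting were $O(1/K)$ and $\Omega(1/K^2)$.

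## 2 Background

### 2.1 Oracles

Let $\kappa^o$ be the dual norm of $\kappa$ on $\mathcal X^*$. An algorithm knows $n,d,L,R$ and $h$, and may query the following exact oracles at arbitrary points.

- The *gradient oracle* returns $l(x)$ and $\nabla l(x)$.
- The *polar oracle* returns some $a\in\arg\max_{\kappa(a)\le1}\langle g,a\rangle$, and hence also $\kappa^o(g)$.
- The *gauge oracle* returns some $\nu\in\arg\max_{\kappa^o(\nu)\le1}\langle\nu,x\rangle=\partial\kappa(x)$, and hence also $\kappa(x)$.

Ties are broken by the oracle. Other computations, including one-dimensional minimizations involving $h$, are free. The output may be any point.

The dual of $|\cdot|$ is also written $|\cdot|$, so that $|g|/d\le\kappa^o(g)\le|g|$. Thus $\kappa^o$ is within a factor $d$ of the Euclidean norm $|\cdot|/d$. Any routine for $(\mathcal X,\kappa)$ can therefore be run on $(\mathcal X^*,\kappa^o)$ by exchanging the polar and gauge oracles.

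### 2.2 Generalized Conditional Gradient and Gradient Sliding

The GCG subproblem is

$$\min_{\kappa(v)\le R}\ \langle g,v\rangle+r(v).\tag{4}$$

One polar call solves it. If $a$ is the answer at $-g$ and $\theta$ minimizes $h(\theta)-\theta\kappa^o(g)$ on $[0,R]$, then $\theta a$ is a minimizer.

Sliding adds a multiple of $|v-x|^2$ to this objective and minimizes the sum by repeated calls to (4). Differentiating the added term requires the inner product.

### 2.3 The Polar Operator as an Inexact Riesz Map

If $a$ is the polar answer at $g$, write $J(g)=\kappa^o(g)\,a$. This is a subgradient of $\frac12(\kappa^o)^2$ at $g$, and $\kappa(J(g))=\kappa^o(g)$. Let $g^\sharp\in\mathcal X$ represent $g$ in the unknown inner product, and set

$$\rho=\sqrt{1-d^{-2}}=\cos(\pi\gamma/2).$$

**Lemma 1.** *Every polar answer satisfies $|J(g)-g^\sharp|\le\rho|g|$.*

*Proof.* Since $|a|\le1$,

$$|J(g)-g^\sharp|^2=\kappa^o(g)^2(|a|^2-2)+|g|^2\le|g|^2-\kappa^o(g)^2\le\rho^2|g|^2.\qquad\square$$

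The algorithm cannot compute $g^\sharp$, so it does not observe this error.

## 3 The Proposed Algorithm

We first construct an online method that tolerates the error in Lemma 1. It then drives both loops of a sliding algorithm.

### 3.1 Fractional Dual Averaging

**Algorithm Description:**
Define $c_j$ by $(1-z)^{-\gamma/2}=\sum_{j\ge0}c_jz^j$, so that $c_0=1$ and $c_j=c_{j-1}(j-1+\gamma/2)/j$. Convolution with $(c_j)$ is summation of order $\gamma/2$. Algorithm 1 applies it once before the polar operator and once after.

**Algorithm 1** FDA$(T,R,\sigma)$

Set $q=T/(T+1)$ and $\mu=\sigma/(8d^2)$. For $t=1,\dots,T$:

1. Set $p_t=\sum_{j=1}^{t-1}c_{t-1-j}J(A_j)$ and $\hat x_t=-\mu q^{2t}p_t$.
2. If $\kappa(\hat x_t)\le R$, set $x_t=\hat x_t$ and $\nu_t=0$. Otherwise set $x_t=R\hat x_t/\kappa(\hat x_t)$ and take $\nu_t\in\partial\kappa(\hat x_t)$.
3. Output $x_t$ and receive $s_t\in\mathcal X^*$.
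4. Set $g_t=s_t+\kappa^o(s_t)\nu_t$ and $A_t=\sum_{i=1}^tc_{t-i}g_i$. Compute and store $J(A_t)$.

Each round uses two polar calls and one gauge call. The handling of the radius follows the constraint reduction of Cutkosky and Orabona [2018].

**Convergence Analysis:**
Throughout the paper, $\int$ without limits denotes the average over the unit circle.

**Lemma 2.** *For arbitrary $g_1,\dots,g_T\in\mathcal X^*$, define $A_t$ and $p_t$ as in Algorithm 1, and let $S=\sum_tg_t$. Then*

$$\sum_{t=1}^Tq^{2t}\langle g_t,p_t\rangle\ \ge\ \frac{|S|^2}{60\,d^2\,T^{1-\gamma}}-2\sum_{t=1}^T|g_t|^2.\tag{5}$$

*Proof.* Put $g_t=0$ outside $1\le t\le T$. For every integer $j$, define

$$\tilde A_j=q^j\sum_{i\le j}c_{j-i}g_i,\qquad B_j=\sum_{t>j}c_{t-1-j}\,q^{2t-j}g_t.$$

The left side of (5) equals $\sum_{j=1}^{T-1}\langle B_j,q^jJ(A_j)\rangle$. For every other $j$, one of $\tilde A_j,B_j$ vanishes. By Lemma 1, the left side is therefore at least

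$$\sum_{j\in\mathbb Z}\Big[(\tilde A_j,B_j)-\frac\rho2\big(|\tilde A_j|^2+|B_j|^2\big)\Big],\tag{6}$$

where $(\cdot,\cdot)$ is the unknown inner product on $\mathcal X^*$.

On the unit circle, let $G(z)=\sum_tq^tg_tz^t$ and $\omega=1-qz$. Then

$$\sum_j\tilde A_jz^j=\omega^{-\gamma/2}G(z),\qquad\sum_jB_jz^j=q\bar z\,\bar\omega^{-\gamma/2}G(z).$$

By Parseval's identity and $q\le1$, the expression (6) is at least

$$\int|G|^2\Big[\operatorname{Re}(qz\,\omega^{-\gamma})-\rho|\omega|^{-\gamma}\Big].\tag{7}$$

We bound the bracket pointwise. First, $qz\,\omega^{-\gamma}=\omega^{-\gamma}-\omega^{1-\gamma}$ and $|\omega|^{1-\gamma}\le2$. Next,

$$\cos(\gamma\varphi)\ge\rho+(1-\rho)\cos\varphi\qquad\text{for }|\varphi|\le\pi/2.\tag{8}$$

To see this, regard $\cos(\gamma\varphi)$ as a function of $\cos\varphi\in[0,1]$. Its derivative $\gamma\sin(\gamma\varphi)/\sin\varphi$ is nondecreasing in $\varphi\in(0,\pi/2]$, because $x\cot x$ decreases. The function is thus concave, and (8) compares it with its chord.

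Let $\delta=1-q$ and $\varphi=\arg\omega$. Since $|\omega|\ge\operatorname{Re}\omega\ge\delta$, inequality (8) gives

$$\operatorname{Re}\omega^{-\gamma}-\rho|\omega|^{-\gamma}\ge(1-\rho)\,\delta\,|\omega|^{-1-\gamma}\ge(1-\rho)\,\delta^{2-\gamma}|\omega|^{-2}.$$

Hence (7) is at least $(1-\rho)\delta^{2-\gamma}\int|G/\omega|^2-2\int|G|^2$. For $j\ge T$, the coefficient of $z^j$ in $G/\omega$ is $q^jS$. Consequently

$$\int|G/\omega|^2\ge\frac{q^{2T}|S|^2}{1-q^2}\ge\frac{|S|^2}{2e^2\delta}.$$

Finally, use $1-\rho\ge1/(2d^2)$, $\delta^{1-\gamma}\ge T^{\gamma-1}/2$, $8e^2<60$ and $\int|G|^2\le\sum_t|g_t|^2$. $\square$

**Lemma 3.** *Let $\Lambda_T=121\,d^4T^{1-\gamma}$. For any, possibly adaptive, inputs $s_t$, Algorithm 1 has $\kappa(x_t)\le R$, and every $x$ with $\kappa(x)\le R$ satisfies*

$$\sum_{t=1}^T\langle s_t,x_t-x\rangle\le\frac{\Lambda_TR^2}{\sigma}+\sigma\sum_{t=1}^T\kappa^o(s_t)^2.\tag{9}$$

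*Inequality (9) also holds for the untruncated variant, in which always $x_t=\hat x_t$ and $\nu_t=0$.*

*Proof.* When truncation occurs,

$$\langle s_t,x_t-\hat x_t\rangle\le\kappa^o(s_t)\big(\kappa(\hat x_t)-R\big)\le\kappa^o(s_t)\langle\nu_t,\hat x_t-x\rangle.$$

In all cases, therefore, $\langle s_t,x_t-x\rangle\le\langle g_t,\hat x_t-x\rangle$ and $|g_t|\le2d\,\kappa^o(s_t)$. By Lemma 2, the left side of (9) is at most

$$R|S|-\frac{\mu|S|^2}{60d^2T^{1-\gamma}}+8d^2\mu\sum_t\kappa^o(s_t)^2.$$

The first two terms total at most $15d^2T^{1-\gamma}R^2/\mu\le\Lambda_TR^2/\sigma$. $\square$

**Discussion:**
The proof explains the exponent. Summation of total order $\gamma$ shifts phases by at most $\pi\gamma/2$. A relative error $\rho$ can be tolerated while the cosine of the phase is at least $\rho$. Splitting the summation into equal halves balances the two error terms in (6).

The analysis is of the circle-criterion type [Zames, 1966], which was applied to inexact gradient methods in [Lessard *et al.*, 2016; Gannot, 2022]. Fractional filters with a prescribed phase go back to [Bode, 1945].

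### 3.2 Fractional Gradient Sliding for Gauge Regularized Problems

**Algorithm Description:**
The outer loop couples an online method with a proximal step in a squared norm, as in [Allen-Zhu and Orecchia, 2017; Contreras *et al.*, 2024]. At iteration $k$ it has a center $x_k$ and a gradient $\nabla l(z_k)$. Define

$$f_k(v)=k\big(\langle\nabla l(z_k),v\rangle+r(v)\big),\qquad\Phi_k(v)=f_k(v)+L\,\kappa(v-x_k)^2,$$

$$\Psi_k(s)=\min_{\kappa(v)\le R}\big\{f_k(v)+\langle s,x_k-v\rangle\big\}-\frac{\kappa^o(s)^2}{4L}.$$

The inner loop reduces the gap between $\Phi_k$ and the concave function $\Psi_k$. Following the game view of conditional gradients [Abernethy and Wang, 2017], it plays an online method in the dual space against subproblem (4).

**Algorithm 2** Fractional-GS$(K,m)$

Set $y_0=0$ and start FDA$(K,R,1/(4L))$. For $k=1,\dots,K$:

1. Take its next output $x_k$.
2. Set $z_k=\frac{k-1}{k+1}y_{k-1}+\frac2{k+1}x_k$ and evaluate $\nabla l(z_k)$.
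3. Obtain $(u_k,\bar s_k)$ from Algorithm 3, and give $\bar s_k$ to FDA.
4. Set $y_k=\frac{k-1}{k+1}y_{k-1}+\frac2{k+1}u_k$.

Return $y_K$.

**Algorithm 3** Fractional-GS subroutine

Start a new copy of FDA$(m,4LR,L\sqrt{\Lambda_m/m})$ on $(\mathcal X^*,\kappa^o)$. For $t=1,\dots,m$:

1. Take its next output $s_t\in\mathcal X^*$.
2. Use (4) to find a minimizer $v_t$ of $f_k(v)-\langle s_t,v\rangle$ over $\kappa(v)\le R$.
3. Give $w_t=v_t-x_k+J(s_t)/(2L)$ to this copy.

Return $u_k=\frac1m\sum_tv_t$ and $\bar s_k=\frac1m\sum_ts_t$.

**Convergence Analysis:**

**Lemma 4.** *Algorithm 3 satisfies $\Phi_k(u_k)-\Psi_k(\bar s_k)\le\eta$, where $\eta=352\,d^2LR^2m^{-\gamma/2}$.*

*Proof.* Let $\psi_t(s)=f_k(v_t)+\langle s,x_k-v_t\rangle-\kappa^o(s)^2/(4L)$. This concave function equals $\Psi_k$ at $s_t$ and has supergradient $-w_t$ there. Also $\kappa(w_t)\le2R+\kappa^o(s_t)/(2L)\le4R$. For $\kappa^o(s)\le4LR$, concavity of $\Psi_k$ and Lemma 3 give

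$$\frac1m\sum_t\psi_t(s)-\Psi_k(\bar s_k)\le\frac1m\sum_t\langle s_t-s,w_t\rangle\le32LR^2\sqrt{\Lambda_m/m}=\eta.$$

Convexity of $f_k$ gives

$$\frac1m\sum_t\psi_t(s)\ge f_k(u_k)+\langle s,x_k-u_k\rangle-\frac{\kappa^o(s)^2}{4L}.$$

The right side has maximum $\Phi_k(u_k)$. It is attained at some $s$ with $\kappa^o(s)=2L\kappa(x_k-u_k)\le4LR$. $\square$

**Theorem 1.** *Assume (2) and $\kappa(x^*)\le R$. The following hold in every dimension.*

*a) Algorithm 2 uses $K$ gradients and at most $K(5m+3)$ polar and gauge calls, and*

$$F(y_K)-F(x^*)\le\frac{968\,d^4LR^2}{K^{1+\gamma}}+\frac{704\,d^2LR^2}{K\,m^{\gamma/2}}.\tag{10}$$

*b) If $h=0$, the first term alone is attained with $K$ gradients, $2K$ polar calls and no gauge calls.*

*Proof.* Let $E_k=\frac{k(k+1)}2(F(y_k)-F(x^*))$, so $E_0=0$. Write $a=2/(k+1)$. Since $y_k-z_k=a(u_k-x_k)$, assumption (2) and convexity give

$$l(y_k)\le(1-a)\,l(y_{k-1})+a\,l(x^*)+a\langle\nabla l(z_k),u_k-x^*\rangle+\frac{La^2}2\kappa(u_k-x_k)^2.$$

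Add $r(y_k)\le(1-a)r(y_{k-1})+a\,r(u_k)$, subtract $F(x^*)$, and multiply by $k(k+1)/2$. This yields

$$E_k\le E_{k-1}+\Phi_k(u_k)-f_k(x^*).\tag{11}$$

Apply Lemma 4, and take $v=x^*$ in the definition of $\Psi_k$:

$$E_k\le E_{k-1}+\langle\bar s_k,x_k-x^*\rangle-\frac{\kappa^o(\bar s_k)^2}{4L}+\eta.$$

Summing and applying Lemma 3 with $\sigma=1/(4L)$ gives $E_K\le4L\Lambda_KR^2+K\eta$, which implies (10). Each inner round uses five polar and gauge calls, and each outer round uses three more.

For b), use untruncated FDA and replace Algorithm 3 by

$$\bar s_k=k\nabla l(z_k),\qquad u_k=x_k-J(\bar s_k)/(2L).$$

Then $\Phi_k(u_k)=\Psi_k(\bar s_k)$, so the same proof applies with $\eta=0$. The only polar calls are those for $J(\bar s_k)$ and $J(A_k)$. $\square$

**Corollary 1.** *Under the same assumptions, take $m=K^2$. An $\epsilon$-accurate solution is found with*

$$K=\big\lceil(1672\,d^4LR^2/\epsilon)^{1/(1+\gamma)}\big\rceil$$

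*gradients and $O(K^3)$ polar and gauge calls.*

**Discussion:**
Inequality (11) also covers plain GCG. Take $x_k=y_{k-1}$ and let $u_k$ minimize $f_k$ over $\kappa(v)\le R$. Then $E_k\le E_{k-1}+4LR^2$, so the error is at most $8LR^2/(K+1)$ without gauge calls. We next show that both rates are optimal in $K$ for their respective oracles.

## 4 Lower Bounds

In this section, $\|\cdot\|$ is the standard Euclidean norm in coordinates. It suffices to construct instances for one pair $(L_0,R_0)$. The replacement

$$F(x)\ \longmapsto\ \frac{LR^2}{L_0R_0^2}\,F(R_0x/R)$$

then gives any $(L,R)$, with the same gauge.

### 4.1 Algorithms with Polar and Gauge Oracles

**Theorem 2.** *Let $d>1$, $K\ge1$, $Q\ge0$ and $N=K+1$. Suppose that*

$$n\ge\frac{1200\,N^5\ln\big(4N(Q+N)\big)}{\min\{1,d^2-1\}^2}.\tag{12}$$

*Consider any randomized algorithm with at most $K$ gradient calls and at most $Q$ polar and gauge calls. There is an instance satisfying (2), with $h=0$ and $\kappa(x^*)\le R$, on which its output $\hat x$ satisfies, with probability at least $1/2$,*

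$$F(\hat x)-F(x^*)\ge\frac{LR^2}{1100\,d^4\,(K+1)^{1+\gamma}}.\tag{13}$$

The loss is a smoothed maximum of affine functions [Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015], hidden by a random rotation [Woodworth and Srebro, 2017]. We place it on a nonorthogonal basis and design a gauge whose oracles reveal no new basis vector.

**The Basis:**
Let $\alpha=1-\gamma$ and $w(z)=|1-z|^\alpha$. For $\xi\in\mathbb R^N$, define

$$\|\xi\|_w^2=\int\Big|\sum_{t=1}^N\xi_tz^t\Big|^2w(z).$$

This is the weighted trigonometric system of Babenko [1948]. Let $P_j$ keep the first $j$ coordinates and set the others to zero. Part a) below is the classical angle estimate of Helson and Szegő [1960].

**Lemma 5.** *For $0\le j\le N$, $1\le t\le N$ and $\xi\in\mathbb R^N$:*

*a) $\|P_j\xi\|_w\le d\,\|\xi\|_w$;*

*b) $|\xi_t|\le2d\,\|\xi\|_w$ and $\|\xi\|_w\le\sqrt2\,\|\xi\|$;*

*c) $\|P_j\mathbf 1\|_w^2\le10\,dN^\gamma$, where $\mathbf 1=(1,\dots,1)$.*

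*Proof.* a) Let $f(z)=(1-z)^\alpha/d$. On the circle, $|f|=w/d$ and $|\arg f|\le\pi\alpha/2$. Since $\cos(\pi\alpha/2)=1/d$, we have $|w-f|\le\rho w$.

Let $A$ and $B$ be the polynomials with coefficient vectors $P_j\xi$ and $\xi-P_j\xi$, and let $a,b$ be the $w$-norms of these vectors. The product $B\bar A$ has only positive frequencies, so $\int B\bar Af=0$. By Cauchy–Schwarz, $|\int B\bar Aw|\le\rho ab$. Therefore

$$\|\xi\|_w^2\ge a^2-2\rho ab+b^2\ge(1-\rho^2)a^2=a^2/d^2.$$

b) We have $\int w\ge|\int(1-z)^\alpha|=1$. Thus $|\xi_t|\le\|(P_t-P_{t-1})\xi\|_w\le2d\|\xi\|_w$. The second claim follows from $w\le2$.

c) At $z=e^{i\theta}$ with $|\theta|\le\pi$, we have $w\le|\theta|^\alpha$ and $|\sum_{t\le j}z^t|\le\min\{N,\pi/|\theta|\}$. Hence

$$\|P_j\mathbf 1\|_w^2\le\frac1\pi\int_0^\infty\min\{N^2,\pi^2/\theta^2\}\,\theta^\alpha\,\mathrm d\theta=\pi^\alpha N^\gamma\Big(\frac1{1+\alpha}+\frac1\gamma\Big).$$

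This is at most $2\pi N^\gamma/\gamma\le\pi^2dN^\gamma$, because $\gamma\ge2/(\pi d)$. $\square$

**Instance Description:**
Choose orthonormal $e_1,\dots,e_N\in\mathbb R^n$, and put $\xi_t(x)=\sqrt N\langle e_t,x\rangle$. For $0\le j,k\le N$, define

$$|x|^2=\|x\|^2+\|\xi(x)\|_w^2,$$

$$H_j(x)=\Big(1+(d^2-1)\frac{N-j}N\Big)\|x\|^2+\|P_j\xi(x)\|_w^2,\qquad\kappa_k=\max_{j\le k}\sqrt{H_j}.$$

The gauge is $\kappa=\kappa_N$. Since $H_N(x)=|x|^2$, Lemma 5a) gives $|x|\le\kappa(x)\le d|x|$.

Each $\kappa_k^2$ is strictly convex, so polar answers to nonzero queries are unique. The gauge oracle returns the gradient of the first active $\sqrt{H_j}$. Both oracles answer zero at zero.

Give $\mathbb R^N\times\mathbb R^n$ the Euclidean norm $\|(\xi,x)\|_\times^2=\|\xi\|_w^2+\|x\|^2$. With $L_0=40d^2N$, define

$$\phi_k(\xi,x)=\max\Big\{0,\ \|x\|-1,\ \max_{t\le k}\Big(1-\xi_t-\frac t{2N}\Big)\Big\},$$

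$$l_k(x)=\min_p\Big\{\phi_k(p)+\frac{L_0}2\big\|p-(\xi(x),x)\big\|_\times^2\Big\}.\tag{14}$$

The loss is $l=l_N$. Each $l_k$ is a Moreau envelope composed with a linear isometry, so it is convex and $L_0$-smooth in $|\cdot|$.

Every piece of $\phi_N$ is $2d$-Lipschitz by Lemma 5b). The minimizer in (14) is thus within $2d/L_0$ of $(\xi(x),x)$. Between these two points, each piece changes by at most

$$4d^2/L_0=1/(10N).\tag{15}$$

The function $\phi_k$ is invariant under translations of $\xi_{k+1},\dots,\xi_N$, and so is its envelope. Therefore both $l_k$ and $\kappa_k$ depend only on $e_1,\dots,e_k$.

At $x^*=N^{-1/2}\sum_te_t$, we have $\xi(x^*)=\mathbf 1$ and $\|x^*\|=1$. Hence $l(x^*)=0=\min l$, and Lemma 5c) gives

$$\kappa(x^*)^2\le d^2+10dN^\gamma\le R_0^2:=11d^2N^\gamma.$$

**Complexity Analysis:**
Let $\tau=\min\{1,d^2-1\}/(24N^2)$. Call $x$ *$k$-blind* if $|\xi_t(x)|\le\tau\|x\|$ for all $t>k$.

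**Lemma 6.** *Let $x$ be $k$-blind, with $0\le k\le K$.*

*a) If $x\ne0$, then $H_j(x)<H_k(x)$ for every $j>k$.*

*b) The functions $l$ and $l_{k+1}$ have the same value and gradient at $x$.*

*c) $l(x)\ge2/5$.*

*Proof.* a) Write $\xi=\xi(x)$. By Lemma 5b), both $\|P_j\xi\|_w$ and $\|P_k\xi\|_w$ are at most $\sqrt{2N}\|x\|$, and they differ by at most $\sqrt{2N}\,\tau\|x\|$. Hence

$$H_j(x)-H_k(x)\le\Big(4N\tau-\frac{d^2-1}N\Big)\|x\|^2<0.$$

b) At $(\xi(x),x)$, every affine piece with $t>k+1$ lies at least $1/(4N)$ below $\phi_{k+1}$. Indeed, if $\|x\|\le3$, piece $k+1$ exceeds it by at least $1/(2N)-6\tau$. If $\|x\|>3$, the piece $\|x\|-1$ exceeds it by at least $1-3\tau$.

By (15), these pieces remain inactive at the minimizer defining $l_{k+1}(x)$. Since $\phi_N\ge\phi_{k+1}$, it follows that $l(x)=l_{k+1}(x)$. The differentiable function $l-l_{k+1}$ is nonnegative and vanishes at $x$, so the gradients agree.

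c) If $\|x\|\le3$, piece $N$ is at least $1/2-3\tau$. Otherwise $\|x\|-1>2$. By (15) and $N\ge2$, we get $l(x)\ge1/2-1/32-1/20>2/5$. $\square$

*Proof of Theorem 2.* Fix the algorithm's random seed, and draw $(e_1,\dots,e_N)$ uniformly. We may assume that the algorithm makes exactly $K$ gradient calls and respects its budget on every transcript.

Define an auxiliary run. Phase $k$ begins after $k$ gradient calls. During it, polar and gauge calls are answered using $\kappa_k$, and the next gradient call is answered using $l_{k+1}$. The *test points* of phase $k$ are its gauge queries, its polar answers, and its closing gradient query (or the output, if $k=K$). There are at most $Q+N$ test points in total.

The test points of phase $k$ depend only on $e_1,\dots,e_k$. Conditionally on these vectors, each $e_t$ with $t>k$ is uniform on the unit sphere of their orthogonal complement. A uniform unit vector $e$ in dimension $M$ satisfies

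$$\Pr\big(|\langle e,x\rangle|>\varepsilon\|x\|\big)\le2\exp(-M\varepsilon^2/2)$$

for fixed $x$ and $0\le\varepsilon<1$ [Ball, 1997, Lemma 2.2]. By (12), the probability that some phase $k$ has a test point that is not $k$-blind is at most

$$2N(Q+N)\exp\Big(-\frac{(n-N)\tau^2}{2N}\Big)\le\frac12.$$

Outside this event, the auxiliary and true runs coincide by induction on the calls. Gauge and gradient answers agree by Lemma 6a) and b). For a polar call, the auxiliary answer $a$ satisfies $\kappa(a)=\kappa_k(a)$ by Lemma 6a). The unit ball of $\kappa$ lies inside that of $\kappa_k$, so $a$ is also the true answer.

By Lemma 6c), the output then has error at least $2/5$. Since $L_0R_0^2=440d^4N^{1+\gamma}$, rescaling gives (13). Averaging over the seed yields a fixed frame on which (13) holds with probability at least $1/2$. $\square$

**Discussion:**
Condition (12) permits $Q=2^K$ in dimension $O_d(K^6)$. Thus extensive preprocessing of the gauge cannot replace the inner product.

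The choice $h=0$ is not essential. For any $h$ finite at $R$, the same instance gives (13) with $h(R)-h(0)$ subtracted. This covers the constraint $\kappa(x)\le R$ and sufficiently small positive penalties.

### 4.2 Algorithms That Avoid Evaluating the Gauge

Theorem 1 uses gauge calls only when a regularizer is present. In that case they are necessary, however close $d$ is to one.

**Theorem 3.** *Let $d>1$, $K\ge1$, $Q\ge0$ and $n\ge4K+2Q+4$. There is $\lambda>0$ with the following property. For every deterministic algorithm with at most $K$ gradient calls, at most $Q$ polar calls and no gauge calls, some instance satisfying (2), with $r=\lambda\kappa$ and $\kappa(x^*)\le R$, has*

$$F(\hat x)-F(x^*)\ge\Big(1-\frac1d\Big)\frac{LR^2}{90\,(K+1)}.\tag{16}$$

*Proof.* We attach a simplex, as in [Jaggi, 2013; Lan, 2013], to a ball. An adaptive change of coordinates then ensures that each gradient unlocks at most one vertex.

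*Step 1: the instance.* Let $\mathcal H$ be a Euclidean space with inner product $(\cdot,\cdot)$ and orthonormal basis $b_0,\dots,b_{n-1}$. Set

$$N=2(K+1),\qquad s^2=\frac{1-1/d}2,\qquad\beta^2=1-s^2,\qquad\lambda=\beta^2-\frac{s^2}{K+1},$$

with $s,\beta>0$. For a small $\Delta>0$, let $a_t=(\beta-t\Delta)b_0+sb_t$ for $1\le t\le N$. The unit ball of $\kappa$ is the convex hull of the points $\pm a_t$ and the ball $\{\|x\|\le1/d\}$. Then $\|x\|\le\kappa(x)\le d\|x\|$. Let

$$l(x)=\tfrac12\|x-2\beta b_0\|^2,\qquad\mathcal H_k=\{x:x_t=0\text{ for }k<t\le N\}.$$

The vector $Y=\beta b_0-\frac s{K+1}\sum_{t=1}^Nb_t$ satisfies $\|Y\|\le1\le d\lambda$. For small $\Delta$ it also satisfies $0\le(Y,a_t)\le\lambda$. Hence $\lambda\kappa(x)\ge(Y,x)$ for all $x$. Minimizing $l(x)+(Y,x)$ over $\mathcal H_{K+1}$ gives

$$F(x)\ge\frac32\beta^2-\frac{s^2}{2(K+1)}\qquad(x\in\mathcal H_{K+1}).$$

At the average of $a_1,\dots,a_N$, the value of $F$ is at most

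$$\frac32\beta^2-\frac{3s^2}{4(K+1)}+o(1)\qquad(\Delta\to0).$$

Fix $\Delta$ so small that this value is at least $s^2/(5(K+1))$ below the preceding lower bound. Then $\lambda\kappa(x^*)\le F(x^*)\le3\beta^2/2$. Since $\lambda\ge\beta^2/2$, we have $\kappa(x^*)\le3$. With $L_0=1$ and $R_0=3$, every point of $\mathcal H_{K+1}$ satisfies (16).

*Step 2: hiding the coordinates.* The algorithm will face $F\circ U$ for an isomorphism $U:\mathcal X\to\mathcal H$. The adversary maintains the spans $V\subseteq\mathcal X$ and $W\subseteq\mathcal X^*$ of all queries and answers. It also maintains injective linear maps $U:V\to\mathcal H$ and $U':W\to\mathcal H$ with

$$(U'y,Ux)=\langle y,x\rangle\qquad(x\in V,\ y\in W).\tag{17}$$

After $k$ gradient calls, it ensures that

$$UV,\ U'W\subseteq\mathcal H_{k+1},\qquad|\zeta_{k+1}|<\frac\Delta d\|\zeta\|\quad\text{for }0\ne\zeta\in U'W.\tag{18}$$

Initially $V=W=\{0\}$. Each call increases each dimension by at most one. Hence there is always a unit vector $f\in\mathcal H_0$ orthogonal to $UV+U'W$.

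To place a query $x\notin V$, choose $p\in U'W$ with $(U'y,p)=\langle y,x\rangle$ for all $y\in W$, and set $Ux=p+f$. To place a query $y\notin W$, choose $p\in UV$ with $(p,Ux)=\langle y,x\rangle$ for all $x\in V$, and set $U'y=p+Mf$ with $M>0$. Both extensions preserve injectivity, (17), and the inclusions in (18). As $M\to\infty$, the enlarged image of $U'$ converges to $U'W+\mathbb Rf$. The strict inequality in (18) holds on this limit space, so by compactness it holds for large $M$.

Consider a polar query with image $\zeta\ne0$; a zero query is answered by zero. A maximizer is found among $\zeta/(d\|\zeta\|)$ and the points $\pm a_t$. Suppose that some $t>k+1$ beats the first candidate, so that

$$|(\zeta,a_t)|=(\beta-t\Delta)|\zeta_0|>\|\zeta\|/d.$$

Then $|\zeta_0|>\|\zeta\|/d$, and (18) gives

$$|(\zeta,a_{k+1})|\ge|(\zeta,a_t)|+\Delta|\zeta_0|-|\zeta_{k+1}|>|(\zeta,a_t)|.$$

Thus some maximizer lies in $\mathcal H_{k+1}$, and the adversary selects it. A gradient query $x$ has value $l(Ux)$ and gradient $Ux-2\beta b_0\in\mathcal H_{k+1}$. After this gradient is added to $U'W$, condition (18) holds for $k+1$, because coordinate $k+2$ vanishes there.

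Answers must be reported in the algorithm's coordinates. If a polar answer $p$ lies in $UV$, report its preimage. Otherwise, the equations $\langle y,x\rangle=(U'y,p)$ for $y\in W$ define an affine space of dimension $n-\dim W>\dim V$. Report a solution $x\notin V$ and set $Ux=p$. Gradients are reported symmetrically through $U'$. Finally, place the output like a query, so that $U\hat x\in\mathcal H_{K+1}$.

*Step 3: consistency.* Define maps onto $W^*$ by $\Pi x=\langle\cdot,x\rangle$ for $x\in\mathcal X$, and $\Pi'p=(U'\cdot,p)$ for $p\in\mathcal H$. Their kernels have equal dimension, and $\Pi'U=\Pi$ on $V$.

Extend the restriction of $U$ to $V\cap\ker\Pi$ to an isomorphism between the kernels. This defines $U$ on $V+\ker\Pi$. On a complement, extend it by any linear lift with $\Pi'U=\Pi$. The result is injective, since $Ux=0$ forces $x\in\ker\Pi$. It is therefore an isomorphism, and $U^*U'y=y$ on $W$.

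All reported answers are thus correct for $l\circ U$ and $\kappa\circ U$. These satisfy (2) with $|x|=\|Ux\|$, and Step 1 completes the proof. $\square$

## 5 Conclusion

Gradient sliding cannot keep its $1/K^2$ guarantee when the relevant inner product is unknown. For a norm at fixed distortion $d>1$, with exact polar and gauge oracles, the optimal high-dimensional exponent is $1+\frac2\pi\arcsin\frac1d$. Without gauge calls, deterministic algorithms with dimension-independent budgets gain only a constant factor over GCG.

Three questions remain open. The constants in Theorems 1 and 2 differ by a factor of order $d^8$. We have not shown that the $O(K^3)$ polar and gauge calls are necessary. Theorem 3 is proved only for deterministic algorithms.
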